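# Sufficient Amalgamation from Read Counts: A Sharp Depth Threshold for Smooth Links, Attained in Polynomial Time under Bounded Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

A microbiome composition is seen only through finitely many sequencing reads, and many of its recorded zeros are due to sampling. We ask how many multinomial reads per specimen are needed to find the coarsest amalgamation of the *latent* composition that is sufficient for a response. Suppose that every incorrect merger raises the kernel conditional covariance criterion by at least $\delta$. Suppose also that the regression function is within mean squared error $\delta/7$ of a degree-$k$ polynomial in the group totals that is bounded by $B$. We prove that $2k$ reads per specimen then suffice for exact recovery, whatever the number $d$ of taxa. Our algorithm selects among all partitions of the taxa with sample size and running time polynomial in $d$, $(2\kappa)^k$, $B$ and $1/\delta$, where $\kappa$ bounds a beta-diversity index. It needs no independence, rank, tree or support condition. Conversely, $2k-1$ reads do not identify the partition in general, and $\kappa^{\Omega(k)}$ specimens can be necessary. For nonparametric classes of very smooth links, which contain the balls of the Gaussian RKHS, the critical depth has order $\log(1/\delta)/\log\log(1/\delta)$, and we determine its leading constant. Above this depth the algorithm is polynomial in $d$ and $1/\delta$ whenever $\kappa$ is polylogarithmic in $1/\delta$.

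## 1. Introduction

The relative abundances of $d$ taxa in a specimen form a point of the simplex

$$\Delta^{d-1}=\Big\{x\in\mathbb R^d \;\Big|\; x_j\ge 0,\ \sum_j x_j=1\Big\}.$$

An *amalgamation* partitions the taxa into groups and records the total of each group. The result is again a composition, it is defined in the presence of zeros, and its coordinates have a direct biological meaning. The coarsest amalgamation that keeps all information about a response tells us which taxa are interchangeable for that response.

Park et al. (2023) connected amalgamation with kernel sufficient dimension reduction (SDR). They keep some taxa, pool the others, and score the result by the trace of a conditional covariance operator. Their consistency theorem concerns a global minimizer in fixed dimension. They close with two problems: searching over all amalgamations, and dealing with the local optima of the nonconvex objective.

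A third problem lies underneath both. The response depends on the composition of the specimen, but the analyst has only a sample of reads from it. Sufficiency for the composition does not pass to the observed proportions. In Section 2, the kernel criterion applied to observed proportions prefers an irrelevant taxon even with infinitely many specimens.

We therefore ask how deeply each specimen must be sequenced for the latent sufficient amalgamation to be identifiable, and whether it can be computed at that depth.

### 1.1. Our Contributions

We assume multinomial reads. For exact recovery we also assume that the target partition has a positive margin $\delta$ (Definition 1).

Our main tool is an estimate of the latent kernel criterion that holds for all amalgamations simultaneously (Theorem 4). It competes with all bounded polynomial links of degree $k$ and uses $2k$ reads per specimen. The cost of the degree is $(2\kappa)^{O(k)}$, where $\kappa$ measures how far specimens lie from the average community. Estimating the moment tensors directly would cost $d^{O(k)}$. Greedy merging on this estimate returns the target partition exactly, provided that the link is approximated by such a polynomial within mean squared error $\delta/7$ (Theorem 5).

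Two lower bounds complement this result. The depth $2k$ cannot be reduced by even one read (Theorem 6). A factor $\kappa^{\Omega(k)}$ in the number of specimens is unavoidable in the worst case, even when compositions are observed exactly (Theorem 8).

For links whose degree-$k$ approximation error is at most $b^kk^{-sk}$, these results give the critical depth

$$\frac{1+o(1)}{s}\cdot\frac{\log(1/\delta)}{\log\log(1/\delta)}$$

(Corollary 7). Below it, the partition is not identifiable over the class. Above it, the partition is recovered in polynomial time if $\kappa$ is polylogarithmic in $1/\delta$. Proposition 9 treats mixtures of Dirichlet laws with bounded parameters and total concentration of order $d$. For such smooth links whose gradients distinguish the groups, $O(\log d/\log\log d)$ reads per specimen suffice there, although almost every entry of the count table is then zero.

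### 1.2. Related Works

**Sufficient reductions of compositions.** The kernel criterion is due to Fukumizu et al. (2009). Park et al. (2025) extend it to column-stochastic reductions, introduce sufficient amalgamation, and prove consistency of a global minimizer. Bhaduri et al. (2025) characterize the relevant variables through hypotheses on pairs of components. Yan & Bien (2021) and Li et al. (2023) learn aggregations in linear models. Manage et al. (2026) treat nonparametric aggregation along a known tree. They use a margin condition like ours, and their exact recovery result requires a global minimum of a nonconvex objective. These theories treat the covariates as observed.

**Inference from finitely many reads.** Shi et al. (2022) correct for count noise in the log-contrast linear model. Distribution regression (Szabó et al., 2016) substitutes empirical distributions and lets their sizes grow. The link between reads, moments and polynomial approximation is used by Rabani et al. (2014) and Li et al. (2015). They estimate a mixing law with few atoms or low-dimensional support, and they obtain lower bounds on the number of draws by matching moments. Our lower bound on depth uses the same principle. Our target is a conditional independence structure, and our mixing law may have full-dimensional support.

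**Implicit moment tensors.** The idea of compressing a high-order moment tensor one factor at a time is due to Liu & Li (2022). Diakonikolas & Kane (2024) developed it into a general method, which is the closest technical precedent for our work. The resulting representation is a tensor train (Oseledets, 2011). Their guarantees concern mixtures with finitely many components, where the discarded part is small in norm. Here there is no rank bound, and the discarded part need not be small. We show that it is nevertheless nearly invisible to each polynomial of bounded RKHS norm, so one compression serves every amalgamation.

## 2. Amalgamation of Latent Compositions

Let $(X,Y)\in\Delta^{d-1}\times\mathcal Y$, with $d\ge2$. A specimen of depth $L$ consists of $Y$ and reads $J_1,\dots,J_L\in[d]$. Given $(X,Y)$, the reads are independent and

$$\mathbb P(J_l=j\mid X,Y)=X_j. \tag{1}$$

We observe $n$ independent specimens. A multinomial count vector becomes such a list when its reads are put in random order. Our method uses only the first $2k$ reads. Library sizes of at least $2k$ may therefore vary and depend on $(X,Y)$, as long as (1) holds conditionally on them. The vector $X$ may itself contain zeros.

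A small example shows why observed proportions cannot simply replace $X$. Let $U,V$ be fair $\{0,1\}$ variables with $\mathbb P(U=V)=3/4$, and let $W$ be independent of them and uniform on $[1/4,1/2]$. For $0<\theta\le1/10$ and $Y\in\{0,1\}$, set

$$X=(\theta U,\ VW,\ 1-\theta U-VW),\qquad \mathbb P(Y=1\mid X)=X_1.$$

The rare first taxon is sufficient, and the second is an abundant proxy for it. Let $N_j$ be the count of taxon $j$. The population kernel criterion applied to observed proportions ranks single taxa by

$$\operatorname{Var}\mathbb E[Y\mid N_j]=\theta^2\operatorname{Var}\mathbb E[U\mid N_j].$$

Write $p_j=\mathbb P(N_j>0)$. On this event, $\mathbb E[U\mid N_j]$ equals $1$ for $j=1$ and $3/4$ for $j=2$. If $1\le L\le1/(10\theta)$, then $p_1\le1/20$ and $p_2\ge3/16$, so

$$\operatorname{Var}\mathbb E[U\mid N_1]=\frac{p_1}{4(1-p_1)}\le\frac1{76}<\frac3{208}\le\frac{p_2}{16(1-p_2)}=\operatorname{Var}\mathbb E[U\mid N_2].$$

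The proxy is thus preferred at every depth up to $1/(10\theta)$. Since the link is linear, Theorem 5 finds the correct answer from two reads per specimen for every $\theta$, given enough specimens.

## 3. Sufficient Amalgamation with Kernels

### 3.1. The Central Partition

For a partition $\pi$ of $[d]$, write $x_A=\sum_{j\in A}x_j$ and $x_\pi=(x_A)_{A\in\pi}$. Let $\pi_0$ be the partition into singletons, and let $\pi_{ij}$ be the partition that merges only $i$ and $j$.

Let $k_{\mathcal Y}$ be a measurable kernel with $k_{\mathcal Y}(y,y)\le1$, separable reproducing kernel Hilbert space (RKHS) $\mathcal H$, and feature map $\varphi$. Put $F(x)=\mathbb E[\varphi(Y)\mid X=x]$ and

$$R(\pi)=\mathbb E\big\|\varphi(Y)-\mathbb E[\varphi(Y)\mid X_\pi]\big\|^2,$$

$$D(\pi)=R(\pi)-R(\pi_0)=\inf_g\mathbb E\|F(X)-g(X_\pi)\|^2. \tag{2}$$

With a universal kernel on the simplex, $R(\pi)$ equals $\operatorname{Tr}(\Sigma_{YY|X_\pi})$. If $k_{\mathcal Y}$ is characteristic, then $D(\pi)=0$ exactly when $Y\perp\!\!\!\perp X\mid X_\pi$ (Fukumizu et al., 2009; Park et al., 2025). Our proofs use only (2).

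**Definition 1.** A partition $\pi^*$ is *central with margin* $\delta\in(0,1]$ if $D(\pi^*)=0$ and $D(\pi)\ge\delta$ for every $\pi$ that does not refine $\pi^*$. A *link* is any function $f$ on $\Delta^{|\pi^*|-1}$ with $F(X)=f(X_{\pi^*})$ almost surely.

A central partition is unique. Merging can only increase $D$, so the margin needs to be checked only for $\pi_{ij}$ with $i,j$ in different blocks.

The central partition also solves the variable selection problem of Park et al. (2023). Keeping $\mathcal S$ and pooling the rest gives $D=0$ exactly when $\mathcal S^c$ lies in one block of $\pi^*$. The smallest such selections are the complements of the largest blocks.

### 3.2. Smoothness and Diversity

Let $R_{k,B}(\pi)$ be the infimum of $\mathbb E\|\varphi(Y)-q(X_\pi)\|^2$ over $\mathcal H$-valued polynomials $q$ of degree at most $k$ with $\|q\|\le B$ on $\Delta^{|\pi|-1}$. Call $\pi$ *$(k,B,\varepsilon)$-sufficient* if

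$$R_{k,B}(\pi)-R(\pi_0)=\inf_q\mathbb E\|F(X)-q(X_\pi)\|^2\le\varepsilon .$$

Every refinement of such a partition has the same property.

**Definition 2.** Let $\nu_j=(\mathbb EX_j+1/d)/2$. The *diversity* of $X$ at degree $k$ is

$$\kappa_k=\bigg\{\mathbb E\Big(\sum_{j=1}^d X_j^4/\nu_j^3\Big)^k\bigg\}^{1/(4k)}.$$

The inner sum is the exponential of three times the order-four Rényi divergence of $X$ from $\nu$. Thus $\kappa_k$ is a beta-diversity index: it measures fold changes relative to a smoothed average community. We always have $1\le\kappa_k\le2d$. If $X_j\le c\,\nu_j$ for all $j$, then $\kappa_k\le c$, regardless of the dimension, the dependence among taxa, or the pattern of zeros.

## 4. Proposed Method

### 4.1. Construction of RKHS

A search that starts from singletons must represent the true link on every refinement of $\pi^*$ without inflating its norm. The Euclidean inner product fails here, because the functional $x\mapsto x_A$ has norm $|A|^{1/2}$. We use the chi-square inner product of correspondence analysis (Greenacre, 1984).

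Fix a positive probability vector $w$ and set $\xi(x)=(x_j/\sqrt{w_j})_{j\le d}$. The vectors

$$u_A=\sum_{j\in A}\sqrt{w_j/w_A}\,e_j,\qquad A\in\pi,$$

are orthonormal, and $\langle u_A,\xi(x)\rangle=x_A/\sqrt{w_A}$. Let $P_\pi$ be the orthogonal projection onto their span. Define

$$\mathcal G_\pi=\big\{G:(\mathbb R^d)^{\otimes k}\to\mathcal H\text{ linear}\ \big|\ G=GP_\pi^{\otimes k}\big\},$$

and write $\|G\|$ for the Hilbert–Schmidt norm. The functions $x\mapsto G\xi(x)^{\otimes k}$ form the $\mathcal H$-valued RKHS of the kernel $(\sum_{A\in\pi}x_Ax'_A/w_A)^k$.

**Lemma 3.** *For $G\in\mathcal G_\pi$, the value $G\xi(x)^{\otimes k}$ depends only on $x_\pi$. Conversely, let $q$ have degree at most $k$ and satisfy $\|q\|\le B$ on $\Delta^{|\pi|-1}$. Then $q(x_\pi)=G\xi(x)^{\otimes k}$ on $\Delta^{d-1}$ for some $G\in\mathcal G_\pi$ with $\|G\|\le(2e)^kB$.*

The bound is free of $d$, $\pi$ and $w$. All proofs are in the appendix.

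### 4.2. Estimating the Criterion from Reads

The inputs are an integer $k\ge1$, bounds $B,\kappa\ge1$, and an accuracy $\varepsilon\in(0,1)$. Set

$$\Lambda=(2\kappa)^k,\quad B_0=(2e)^kB,\quad\lambda=\frac{\varepsilon}{3B_0^2},\quad\tau=\Big(\frac{\lambda}{24k\Lambda^2}\Big)^4,\quad r=\Big\lceil\frac{2\Lambda^2}{\tau}\Big\rceil. \tag{3}$$

Split the specimens into batches $0,\dots,k+1$, each of size $n_0=\lfloor n/(k+2)\rfloor$.

**Weights.** Let $\hat\mu$ be the empirical law of the first read in batch $0$, and put $w_j=(\hat\mu_j+1/d)/2$. Encode the reads of any other specimen by

$$\zeta_l=e_{J_l}/\sqrt{w_{J_l}},\qquad\zeta_{a:b}=\zeta_a\otimes\cdots\otimes\zeta_b.$$

Writing $\xi=\xi(X)$, model (1) gives $\mathbb E[\zeta_{1:t}\mid X,Y]=\xi^{\otimes t}$.

**Compression.** For $t=1,\dots,k$, set $\Psi_t=I_d$ if $t=1$ and $\Psi_t=\Phi_{t-1}\otimes\Phi_1$ otherwise. Let $\hat M_t$ be the symmetrized average over batch $t$ of

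$$(\Psi_t\zeta_{1:t})(\Psi_t\zeta_{t+1:2t})^\top .$$

Let the rows of $U_t$ be orthonormal eigenvectors for the $r$ largest eigenvalues of $\hat M_t$, keeping all of them if there are at most $r$. Put $\Phi_t=U_t\Psi_t$ and $\Phi=\Phi_k$. All these matrices have orthonormal rows. Only the $U_t$ are stored, since for $t\ge2$

$$\Phi_t\zeta_{1:t}=U_t(\Phi_{t-1}\zeta_{1:t-1}\otimes U_1\zeta_t).$$

**Moments.** On batch $k+1$, let $\hat c$ be the average of $k_{\mathcal Y}(Y,Y)$, and let $\hat V$ be the average of $\varphi(Y)(\Phi\zeta_{1:k})^\top$. Let $\hat S$ be the positive semidefinite part of the symmetrized average of $(\Phi\zeta_{1:k})(\Phi\zeta_{k+1:2k})^\top$. The estimated risk and criterion are

$$\hat{\mathcal E}(G)=\hat c-2\langle\hat V,G\Phi^\top\rangle+\langle G\Phi^\top\hat S,G\Phi^\top\rangle,\qquad \hat T(\pi)=\min_{G\in\mathcal G_\pi}\big\{\hat{\mathcal E}(G)+\lambda\|G\|^2\big\}. \tag{4}$$

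Although $G$ acts on a space of dimension $d^k$, the minimum can be computed from matrices of order at most $r$:

$$\hat T(\pi)=\hat c-\operatorname{Tr}\big(\hat V^*\hat V\,(K_k\hat S+\lambda I)^{-1}K_k\big), \tag{5}$$

where $K_1=U_1P_\pi U_1^\top$ and $K_t=U_t(K_{t-1}\otimes K_1)U_t^\top$. The responses enter $\hat V^*\hat V$ only through their Gram matrix. We measure time in the usual real-arithmetic model, in which kernel evaluations and symmetric eigendecompositions have polynomial cost.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $\alpha\in(0,1)$ and $\Gamma=(2\kappa)^kB/(\alpha\varepsilon)$. Suppose that*

$$\kappa_k\le\kappa,\qquad L\ge2k,\qquad n\ge d\log(2d)\,\Gamma^C. \tag{6}$$

*Then, with probability at least $1-\alpha$,*

$$R(\pi)-\varepsilon\le\hat T(\pi)\le R_{k,B}(\pi)+\varepsilon\qquad\text{for all partitions }\pi. \tag{7}$$

*The preprocessing and each evaluation of $\hat T$ take time polynomial in $n$, $d$ and $\Gamma$.*

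Theorem 4 makes no assumption on how $Y$ depends on $X$.

### 4.3. Amalgamation Algorithm

Start from $\pi_0$. As long as merging two current blocks gives a partition $\pi'$ with

$$\hat T(\pi')\le\hat T(\pi_0)+3\varepsilon,$$

perform any such merger. Return the final partition $\hat\pi$ and its fitted function $\hat F(x)=\hat G\xi(x)^{\otimes k}$, where $\hat G$ attains the minimum in (4). This takes at most $d^3$ evaluations of (5). The number of groups is not an input.

**Theorem 5.** *Assume (6), and suppose that some partition is $(k,B,\varepsilon)$-sufficient. With probability at least $1-\alpha$, the following hold for every order of mergers.*

1. *$D(\hat\pi)\le\mathbb E_X\|\hat F(X)-F(X)\|^2\le6\varepsilon$.*
2. *No partition strictly coarser than $\hat\pi$ is $(k,B,\varepsilon)$-sufficient.*
3. *If $\pi^*$ is central with margin $\delta>6\varepsilon$ and is $(k,B,\varepsilon)$-sufficient, then $\hat\pi=\pi^*$.*

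The first two conclusions need no margin. They remain valid when structural zeros prevent a unique coarsest sufficient partition from existing.

## 5. Optimality and Examples

The lower bounds use $Y\in\{-1,1\}$ and $k_{\mathcal Y}(y,y')=yy'$. This kernel is characteristic on two points, and $F(x)=\mathbb E[Y\mid X=x]$.

### 5.1. The Depth Threshold

**Theorem 6.** *Let $k\ge1$ and $a\in(0,1]$. There are two laws on $\Delta^2\times\{-1,1\}$ with central partitions $\{\{1\},\{2,3\}\}$ and $\{\{1\},\{2\},\{3\}\}$ that generate identically distributed specimens at every depth $L\le2k-1$. Both have margin $a^236^{-k}/128$, diversity at most $6$, and a polynomial link of degree $k$ bounded by $a$.*

For links of degree $k$, the required depth is therefore exactly $2k$.

We next consider nonparametric links. For $s>0$ and $b\ge1$, let $\mathcal F(s,b)$ consist of the functions $f$ on a simplex of any dimension such that $\sup\|f\|\le b$ and, for every $k\ge1$, some polynomial $q$ of degree at most $k$ satisfies

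$$\sup\|f-q\|\le b^kk^{-sk}.$$

Let $\mathcal P(\delta)$ be the class of laws, in any dimension $d$, that have a central partition with margin $\delta$ and a link in $\mathcal F(s,b)$. Put

$$L^*(\delta)=\frac1s\cdot\frac{\log(1/\delta)}{\log\log(1/\delta)}.$$

**Corollary 7.** *Fix $s$, $b$ and $\eta\in(0,1)$. The following hold for all $\delta$ below a threshold depending only on these constants.*

1. *Let $L\ge(1+\eta)L^*(\delta)$ and $k=\lfloor(1+\eta)L^*(\delta)/2\rfloor$. For every law in $\mathcal P(\delta)$, the algorithm recovers $\pi^*$ with probability at least $0.99$ from a number of specimens depending only on $d,\delta,s,b,\eta$. If it is known that $\kappa_k\le\log^{c_0}(1/\delta)$, then $d\log(2d)\,\delta^{-C'}$ specimens and time polynomial in $d$ and $1/\delta$ suffice, where $C'$ depends only on $s,b,c_0$.*
2. *Let $L\le(1-\eta)L^*(\delta)$. Then $\pi^*$ is not identifiable over $\mathcal P(\delta)$, even with $d=3$, a binary response and diversity at most $6$.*

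### 5.2. The Role of Diversity

**Theorem 8.** *Let $k\ge2$, $d\ge\max(100,2k)$ and $a\in(0,1]$. There is a family of laws with $\kappa_k=(d/k)^{3/4}$, central partitions of margin $a^2e^{-2k}/(4d)$, and polynomial links of degree at most $k$ bounded by $a$, with the following property. Any procedure that recovers $\pi^*$ with probability at least $2/3$ throughout the family needs*

$$n\ge\tfrac12\,\kappa_k^{2k/3}$$

*specimens, even if it observes $X$ exactly.*

For example, take $a=k^{-sk}$ and $d=k^{1+t}$ with an integer $1\le t\le k$. The links lie in $\mathcal F(s,1)$, we have $\log(d/\delta)=O_s(k\log k)$, and the diversity at every degree is at most $\log^{3t/4}(1/\delta)$. Yet $n\ge k^{tk/2}/2$. Hence the exponent $C'$ in Corollary 7 must grow with $c_0$, and no polynomial in $d$ and $1/\delta$ works without a restriction on diversity.

### 5.3. Gaussian Links and Dirichlet Mixtures

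**Proposition 9.**

1. *Let $f$ have norm at most $B$, where $B\ge1$, in the $\mathcal H$-valued RKHS of $\exp(-\|z-z'\|^2/\sigma^2)$ on a simplex of any dimension. Then $f\in\mathcal F(1/2,\,2Be^{2/\sigma^2})$.*
2. *Let $a\ge1$, and let $\beta$ be any random vector in $[0,a]^d$ with $\sum_j\beta_j\ge d/a$. Let $X\mid\beta$ be Dirichlet with parameter $\beta$, where $X_j=0$ if $\beta_j=0$. Then $\kappa_k\le2a(a+4k)$.*
3. *In the setting of part 2, let $F(x)=f(x_\pi)$, where $f$ has continuous second partial derivatives of norm at most $b$. Suppose that*
$$\mathbb E\big[\beta_i\beta_j\|\partial_iF(X)-\partial_jF(X)\|^2\big]\ge\gamma^2>0$$
*for all $i,j$ in different blocks of $\pi$. Then $\pi$ is central with margin $\gamma^2/(C_ad^2)$ whenever $d\ge C_a(1+b/\gamma)$, where $C_a$ depends only on $a$.*

The vector $\beta$ may encode subpopulations, correlated taxa and structural zeros. When all three parts apply with fixed constants, Corollary 7 gives exact recovery from polynomially many specimens in polynomial time, using $(4+o(1))\log d/\log\log d$ reads from each specimen.

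## 6. Conclusion and Future Works

Under multinomial sampling and a margin condition, the depth needed to find a sufficient amalgamation is controlled by the polynomial degree that approximates the link. The number of taxa affects it only through that degree. The resulting threshold is sharp for polynomial links and for the classes $\mathcal F(s,b)$. For the latter it is attained in polynomial time when diversity is polylogarithmic in $1/\delta$.

These are results about what is possible. The exponent $C$ is large and unoptimized, the method takes $k,B,\kappa,\varepsilon$ as inputs, and we report no experiments. Rough links require a large $k$, and strong effects of very rare taxa require a large $B$ or $k$. Our algorithm avoids nonconvex optimization, so it does not settle the question of Park et al. (2023) about stationary points of their relaxation. A natural next step is to determine how far reads beyond the first $2k$ can reduce the number of specimens.

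## Appendix

## A. Proof of Results

### A.1. Proof of Lemma 3

The first claim follows from $P_\pi\xi(x)=\sum_Ax_Au_A/\sqrt{w_A}$.

For the converse, multiply the degree-$i$ part of $q$ by $(\sum_Az_A)^{k-i}$. This gives a homogeneous polynomial $\bar q$ that equals $q$ on the simplex. Hence $\|\bar q(z)\|\le B\|z\|_1^k$ for $z\ge0$. By polarization, its symmetric coefficients are

$$c(A_1,\dots,A_k)=\frac1{k!}\sum_{I\subseteq[k]}(-1)^{k-|I|}\,\bar q\Big(\sum_{i\in I}e_{A_i}\Big).$$

Each has norm at most $2^kk^kB/k!\le(2e)^kB$. Define

$$G=\sum_{A_1,\dots,A_k\in\pi}\sqrt{w_{A_1}\cdots w_{A_k}}\;c(A_1,\dots,A_k)\,(u_{A_1}\otimes\cdots\otimes u_{A_k})^\top .$$

Then $G\in\mathcal G_\pi$ and $G\xi(x)^{\otimes k}=q(x_\pi)$. The products $w_{A_1}\cdots w_{A_k}$ sum to one, so $\|G\|\le(2e)^kB$. □

### A.2. Proof of Theorem 4

Each batch is analyzed conditionally on the earlier batches. Population expectations are over a new specimen, with all estimated quantities held fixed. Put $\alpha'=\alpha/(k+4)$. We will need

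$$n_0\ge\max\Big\{304\,d\,\tau^{-2}\log\frac{2d}{\alpha'},\ \Big(\frac{12r^2\Lambda^2}{\tau\alpha'}\Big)^3\Big\}. \tag{8}$$

Since $\Gamma\ge2^k$, each of $k,\Lambda,B_0,1/\tau,r,1/\alpha'$ is at most a fixed power of $\Gamma$. Thus (6) implies (8) for a large absolute constant $C$.

**Step 1: the weights.** Write $\mu=\mathbb EX$. If $\mu_j\le1/d$, then $w_j\ge1/(2d)\ge\nu_j/2$. Otherwise, the Chernoff bound gives $\mathbb P(\hat\mu_j<\mu_j/2)\le e^{-n_0/(8d)}$. With probability at least $1-\alpha'$ we therefore have

$$w_j\ge\nu_j/2\ge\mu_j/4\qquad\text{for all }j.$$

Assume this from now on, and define

$$\rho=\Big(\sum_jw_j(X_j/w_j)^4\Big)^{1/4}.$$

Monotonicity of $L^p(w)$ norms gives $1\le\|\xi\|\le\rho$. Also $\rho^4\le8\sum_jX_j^4/\nu_j^3$. Consequently,

$$\mathbb E\rho^{4k}\le\Lambda^4,\qquad\mathbb E\rho^t\le\Lambda^2\quad(0\le t\le2k). \tag{9}$$

**Step 2: estimation errors.** The population targets are

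$$M_t=\mathbb E\big[(\Psi_t\xi^{\otimes t})(\Psi_t\xi^{\otimes t})^\top\big],\qquad S=\mathbb E\big[(\Phi\xi^{\otimes k})(\Phi\xi^{\otimes k})^\top\big],$$

$$V=\mathbb E\big[\varphi(Y)(\Phi\xi^{\otimes k})^\top\big],\qquad c=\mathbb E\|\varphi(Y)\|^2 .$$

The raw averages in Section 4.2 are unbiased for these, because distinct reads are conditionally independent. We show that, outside a further event of probability $(k+3)\alpha'$,

$$\max_t\|\hat M_t-M_t\|_{\rm op},\quad\|\hat S-S\|_{\rm op},\quad\|\hat V-V\|_{\rm HS},\quad|\hat c-c|\ \le\ \tau/4. \tag{10}$$

For $\hat M_1$ we use the matrix Bernstein inequality (Tropp, 2012). It states that independent centered symmetric $d\times d$ matrices $Z_i$ with $\|Z_i\|_{\rm op}\le h$ and $\|\sum_i\mathbb EZ_i^2\|_{\rm op}\le v$ satisfy

$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|_{\rm op}\ge u\Big)\le2d\exp\Big(-\frac{u^2/2}{v+hu/3}\Big).$$

Let $Z=(\zeta_1\zeta_2^\top+\zeta_2\zeta_1^\top)/2$. Since $\|\zeta_l\|^2\le2d$, we have $\|Z\|_{\rm op}\le2d$. The inequality $(A+A^\top)^2\preceq2(AA^\top+A^\top A)$ gives

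$$\mathbb EZ^2\preceq2d\,\mathbb E\zeta_1\zeta_1^\top=2d\operatorname{diag}(\mu_j/w_j)\preceq8dI.$$

Taking $h=4d$ and $v=8dn_0$, we obtain

$$\mathbb P\big(\|\hat M_1-M_1\|_{\rm op}>\tau/4\big)\le2d\exp\big(-n_0\tau^2/(304d)\big)\le\alpha'.$$

For the remaining estimates we use moments of order $3/2$, which can be bounded independently of $d$. Let $Q$ be a linear map on $(\mathbb R^d)^{\otimes t}$ with $t\le2k$. For $\mathbf j\in[d]^t$, write $w_{\mathbf j}=\prod_lw_{j_l}$, $X_{\mathbf j}=\prod_lX_{j_l}$, and $g(\mathbf j)=\|Qe_{\mathbf j}\|/\sqrt{w_{\mathbf j}}$. Hölder's inequality gives

$$\begin{aligned}
\mathbb E\big[\|Q\zeta_{1:t}\|^{3/2}\mid X\big]&=\sum_{\mathbf j}w_{\mathbf j}\,g(\mathbf j)^{3/2}\,\frac{X_{\mathbf j}}{w_{\mathbf j}}\\
&\le\Big(\sum_{\mathbf j}w_{\mathbf j}g(\mathbf j)^2\Big)^{3/4}\rho^t=\|Q\|_{\rm HS}^{3/2}\rho^t .
\end{aligned}\tag{11}$$

Next, let $\bar W$ be the average of $n_0$ independent copies of a Hilbert-valued $W$ with $m=\mathbb E\|W\|^{3/2}$. Split $W$ according to whether $\|W\|\le u$. Bounding the variance of the truncated part and the first moment of the remainder gives

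$$\mathbb E\|\bar W-\mathbb EW\|\le(mu^{1/2}/n_0)^{1/2}+2mu^{-1/2}=3m^{2/3}n_0^{-1/3} \tag{12}$$

at $u=(mn_0)^{2/3}$.

Apply (11) with $Q=\Psi_t\otimes\Psi_t$ for $t\ge2$, with $Q=\Phi\otimes\Phi$, and with $Q=\Phi$. In each case $\|Q\|_{\rm HS}\le r^2$. Recall also that $\|\varphi(Y)\|\le1$. By (9) and (12), each remaining average has expected Hilbert–Schmidt error at most $3r^2\Lambda^2n_0^{-1/3}$. Symmetrizing and projecting onto the positive semidefinite cone cannot increase this error. Markov's inequality and (8) now give (10).

We work on the event that Step 1 and (10) hold. It has probability at least $1-\alpha$.

**Step 3: the discarded directions.** Let $\Pi_t=\Phi_t^\top\Phi_t$ and

$$a_t=(\Psi_t^\top\Psi_t-\Pi_t)\xi^{\otimes t}=\Psi_t^\top(I-U_t^\top U_t)\Psi_t\xi^{\otimes t}.$$

This is an orthogonal projection of $\xi^{\otimes t}$, so $\|a_t\|\le\rho^t$. By (9), $\operatorname{Tr}M_t\le\Lambda^2$. Write $\operatorname{eig}_i$ for the $i$th largest eigenvalue. If $v$ is a unit vector orthogonal to the rows of $U_t$, then (10) and Weyl's inequality give

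$$v^\top M_tv\le\operatorname{eig}_{r+1}(\hat M_t)+\frac\tau4\le\operatorname{eig}_{r+1}(M_t)+\frac\tau2\le\frac{\Lambda^2}r+\frac\tau2\le\tau .$$

Therefore

$$\|\mathbb Ea_ta_t^\top\|_{\rm op}\le\tau. \tag{13}$$

**Step 4: the effect of compression on a polynomial.** For $t\ge2$ we have $\Psi_t^\top\Psi_t=\Pi_{t-1}\otimes\Pi_1$, and hence

$$(\Pi_{t-1}\otimes I-\Pi_t)\xi^{\otimes t}=(\Pi_{t-1}\xi^{\otimes(t-1)})\otimes a_1+a_t.$$

Telescoping yields

$$(I-\Pi_k)\xi^{\otimes k}=\sum_{t=1}^ka_t\otimes\xi^{\otimes(k-t)}+\sum_{t=2}^k(\Pi_{t-1}\xi^{\otimes(t-1)})\otimes a_1\otimes\xi^{\otimes(k-t)}. \tag{14}$$

After a fixed permutation of tensor factors, each of these $2k-1$ terms has the form $a\otimes v$. Here $a$ satisfies (13), $\|v\|\le\rho^k$, and $\|a\|\|v\|\le\rho^k$. The vectors $a$ and $v$ are in general dependent.

Let $G$ be any linear map into $\mathcal H$, and put $G_l=G(\,\cdot\otimes e_l)$. Cauchy–Schwarz and (13) give

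$$\|G(a\otimes v)\|^2\le\rho^{2k}\sum_l\|G_la\|^2,\qquad\mathbb E\sum_l\|G_la\|^2\le\tau\|G\|^2.$$

We also have $\|G(a\otimes v)\|^2\le\rho^{2k}\|G\|^2$. Use the first bound on $\{\rho^{2k}\le u\}$ and the second on its complement. By (9),

$$\mathbb E\|G(a\otimes v)\|^2\le(u\tau+\Lambda^4/u)\|G\|^2=2\Lambda^2\sqrt\tau\,\|G\|^2$$

at $u=\Lambda^2/\sqrt\tau$. Summing the $L^2$ norms in (14) and using (3), we obtain

$$\big(\mathbb E\|G(I-\Pi_k)\xi^{\otimes k}\|^2\big)^{1/2}\le3k\Lambda\tau^{1/4}\|G\|=\frac{\lambda\|G\|}{8\Lambda}\qquad\text{for every }G. \tag{15}$$

**Step 5: uniform comparison of risks.** Let $\mathcal E(G)=\mathbb E\|\varphi(Y)-G\xi^{\otimes k}\|^2$. Both $\mathcal E(G)^{1/2}$ and $\mathcal E(G\Pi_k)^{1/2}$ are at most $1+\Lambda\|G\|$. By (15),

$$|\mathcal E(G)-\mathcal E(G\Pi_k)|\le\frac{\lambda\|G\|}{8\Lambda}\cdot2(1+\Lambda\|G\|)\le\frac\lambda4(1+\|G\|)^2 .$$

The quantity $\mathcal E(G\Pi_k)$ is $\hat{\mathcal E}(G)$ with $(\hat c,\hat V,\hat S)$ replaced by $(c,V,S)$. By (10), the two differ by at most $(\tau/4)(1+\|G\|)^2$. Since $\tau\le\lambda$,

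$$|\hat{\mathcal E}(G)-\mathcal E(G)|\le\lambda(1+\|G\|^2)\qquad\text{for every }G. \tag{16}$$

For $G\in\mathcal G_\pi$, Lemma 3 and (16) give

$$\hat{\mathcal E}(G)+\lambda\|G\|^2\ge\mathcal E(G)-\lambda\ge R(\pi)-\varepsilon. \tag{17}$$

This is the lower bound in (7). For any $q$ admissible in $R_{k,B}(\pi)$, take the representation $G$ from Lemma 3. Then

$$\hat T(\pi)\le\mathcal E(G)+\lambda+2\lambda B_0^2\le\mathcal E(G)+\varepsilon .$$

Taking the infimum over $q$ proves the upper bound.

**Step 6: computation.** Put $A=P_\pi^{\otimes k}\Phi^\top$ and $K=A^\top A$. Induction shows that $K_t=\Phi_tP_\pi^{\otimes t}\Phi_t^\top$, so $K=K_k$. For $G\in\mathcal G_\pi$ we have $G\Phi^\top=GA$. After this substitution, the objective in (4) is a strictly convex quadratic whose unconstrained minimizer is

$$\hat G=\hat VA^\top(A\hat SA^\top+\lambda I)^{-1}=\hat V(K\hat S+\lambda I)^{-1}A^\top .$$

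This minimizer belongs to $\mathcal G_\pi$, and its objective value is (5). The recursions of Section 4.2 use matrices whose sides are at most $\max(n,d,r^2)$, which proves the time bound. The same recursion evaluates $\hat G\xi(x)^{\otimes k}$, since $A^\top\xi(x)^{\otimes k}=\Phi(P_\pi\xi(x))^{\otimes k}$. □

### A.3. Proof of Theorem 5

Work on the event of Section A.2. The partition $\pi_0$ refines every partition, so it is $(k,B,\varepsilon)$-sufficient. By (7),

$$R(\pi_0)-\varepsilon\le\hat T(\pi_0)\le R(\pi_0)+2\varepsilon .$$

The merging rule gives $\hat T(\hat\pi)\le R(\pi_0)+5\varepsilon$. By (17), $\mathcal E(\hat G)\le R(\pi_0)+6\varepsilon$. Moreover,

$$\mathcal E(\hat G)-R(\pi_0)=\mathbb E_X\|\hat F(X)-F(X)\|^2,$$

and $\hat F$ is a function of $x_{\hat\pi}$. This proves part 1.

Suppose that $\hat\pi$ strictly refines a $(k,B,\varepsilon)$-sufficient partition. Two blocks of $\hat\pi$ then lie in the same block of that partition. Merging them gives a $(k,B,\varepsilon)$-sufficient $\pi'$, so

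$$\hat T(\pi')\le R(\pi_0)+2\varepsilon\le\hat T(\pi_0)+3\varepsilon.$$

The algorithm would not have stopped, which proves part 2.

In part 3, the bound $D(\hat\pi)<\delta$ forces $\hat\pi$ to refine $\pi^*$. Part 2 excludes a strict refinement. □

### A.4. Proof of Theorem 6

For $(u,v)\in[-1,1]^2$, let

$$X=\Big(\frac{1+u}4,\ \frac{1+v}4,\ \frac{2-u-v}4\Big).$$

Under $P$, let $u$ and $v$ be independent with the arcsine law. For $k\ge1$, the Chebyshev polynomial $T_k$ is orthogonal under this law to all polynomials of lower degree. It also satisfies $T_k^2=(1+T_{2k})/2$ and $\mathbb ET_k^2=1/2$. Define a second probability law by

$$dQ/dP=1+\tfrac12T_k(u)T_k(v)\ge\tfrac12 .$$

With $h=a6^{-k}/2$, take the regression functions

$$F_Q=hT_k(u),\qquad F_P=hT_k(u)+\tfrac h4T_k(v).$$

On the whole simplex, $u=4x_1-1$ and $v=4x_2-1$ lie in $[-1,3]$, where $|T_k|\le6^k$. Both functions are therefore polynomials of degree $k$ bounded by $a$. Both laws have diversity at most $2d=6$.

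**Equality of the observed laws.** We have

$$F_Q\,\frac{dQ}{dP}=F_P+\frac h4T_{2k}(u)T_k(v).$$

A monomial $u^iv^j$ with $i+j\le2k-1$ has $i<k$ or $j<k$, and it has $i<2k$. It is therefore orthogonal under $P$ to both $T_k(u)T_k(v)$ and $T_{2k}(u)T_k(v)$. For every polynomial $q$ of degree at most $2k-1$, it follows that

$$\mathbb E_Qq=\mathbb E_Pq,\qquad\mathbb E_Q[qF_Q]=\mathbb E_P[qF_P].$$

The probability of the observation $(y,j_1,\dots,j_L)$ is $\mathbb E[X_{j_1}\cdots X_{j_L}(1+yF(X))]/2$. It is the same in both models when $L\le2k-1$.

**Margins.** The partitions $\pi_{23}$, $\pi_{13}$ and $\pi_{12}$ reveal $u$, $v$ and $u+v$, respectively. Under $P$, independence gives $D(\pi_{23})=h^2/32$ and $D(\pi_{13})=h^2/2$.

Functions of $u+v$ are symmetric in $(u,v)$, so they are orthogonal under $P$ to antisymmetric functions. The antisymmetric part of $T_k(u)+cT_k(v)$ has squared norm $(1-c)^2/4$. Hence $D(\pi_{12})\ge9h^2/64$ under $P$.

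Under $Q$ we have $D(\pi_{23})=0$. Using $Q\ge P/2$ in (2), the same computations give $D(\pi_{13})\ge h^2/4$ and $D(\pi_{12})\ge h^2/8$. Both stated partitions are thus central with margin $h^2/32=a^236^{-k}/128$. □

### A.5. Proof of Corollary 7

In part 1, $2k\le L$ and $2sk\log k=(1+\eta+o(1))\log(1/\delta)$. The squared approximation error of the link is therefore at most

$$b^{2k}k^{-2sk}=\delta^{1+\eta+o(1)}\le\delta/7,$$

and the approximating polynomial is bounded by $b+1$. Apply Theorem 5 with $B=b+1$, $\varepsilon=\delta/7$ and $\alpha=0.01$. The choice $\kappa=2d$ is always valid. If $\kappa=\log^{c_0}(1/\delta)$ is valid, then $k\le L^*(\delta)$ gives $\kappa^k\le\delta^{-c_0/s}$, and $\Gamma$ is polynomial in $1/\delta$.

In part 2, apply Theorem 6 with $k=\lfloor(1-\eta)L^*(\delta)/2\rfloor+1$ and $a=k^{-sk}$. Then $L\le2k-1$. The links belong to $\mathcal F(s,b)$: the zero polynomial has error at most $k^{-sk}\le i^{-si}$ at each degree $i<k$, and the error is zero from degree $k$ on. Their margin is

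$$k^{-2sk}36^{-k}/128=\delta^{1-\eta+o(1)}\ge\delta .$$

Both laws therefore belong to $\mathcal P(\delta)$. □

### A.6. Proof of Theorem 8

Let $X=\mathbf 1_I/k$, where $I$ is a uniformly random $k$-subset of $[d]$. Then $\nu$ is uniform and $\sum_jX_j^4/\nu_j^3=(d/k)^3$, which gives the stated diversity. Under the null law, let $F=0$. Its central partition has one block, and the margin condition is vacuous.

For independent uniform signs $(\omega_I)_{|I|=k}$, define

$$F_\omega(x)=a\,k!\sum_{|I|=k}\omega_I\prod_{j\in I}x_j .$$

On the simplex, $|F_\omega|\le a(\sum_jx_j)^k=a$. At the design points, $F_\omega(\mathbf 1_I/k)=h\omega_I$ with $h=ak!/k^k\ge ae^{-k}$.

Merging $i$ and $j$ identifies the points indexed by $I'\cup\{i\}$ and $I'\cup\{j\}$, for each $(k-1)$-subset $I'$ avoiding $i$ and $j$. These are $N=\binom{d-2}{k-1}\ge d-2$ disjoint pairs. Each pair with opposite signs contributes $2h^2/\binom dk$ to $D(\pi_{ij})$. By Hoeffding's inequality, at least $N/4$ pairs have opposite signs, except with probability $e^{-N/8}$. In that case

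$$D(\pi_{ij})\ge\frac{h^2k(d-k)}{2d(d-1)}\ge\frac{a^2e^{-2k}}{4d}.$$

For $d\ge100$ we have $\binom d2e^{-(d-2)/8}<0.1$. Thus, for at least $90\%$ of sign vectors, $\pi_0$ is central with the stated margin. Let the family consist of these laws and the null law.

A successful procedure returns the one-block partition with probability at least $2/3$ under the null. Averaged over all sign vectors, it does so with probability at most $0.1+0.9/3=0.4$. If the $n$ sampled sets are distinct, the responses are independent uniform signs in both experiments. The two experiments therefore have total variation distance at most $n^2/(2\binom dk)$. It follows that

$$n^2\ge\frac8{15}\binom dk\ge\frac14(d/k)^k=\frac14\kappa_k^{4k/3}.\qquad\square$$

### A.7. Proof of Proposition 9

**Part 1.** The Gaussian kernel has feature map

$$\psi(z)=e^{-\|z\|^2/\sigma^2}\bigoplus_{i\ge0}\frac{(2/\sigma^2)^{i/2}}{\sqrt{i!}}\,z^{\otimes i},$$

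so $f=G\psi$ with $\|G\|\le B$. For $z$ in the simplex, $\|z\|\le1$. The function $t\mapsto G\psi(tz)$ thus extends to an entire function of norm at most $Be^{2|t|^2/\sigma^2}$. Its $i$th Taylor coefficient is a homogeneous polynomial of degree $i$ in $z$.

For $k\ge4$, Cauchy's estimate on $|t|=\sqrt k$ bounds the remainder after degree $k$, at $t=1$, by

$$Be^{2k/\sigma^2}\sum_{i>k}k^{-i/2}\le Be^{2k/\sigma^2}k^{-k/2}.$$

For $k\le3$, the zero polynomial has error at most $B\le(2B)^kk^{-k/2}$.

**Part 2.** Put $A=\sum_j\beta_j$. The beta moment formula gives

$$\mathbb E[X_j^{4k}\mid\beta]=\prod_{i=0}^{4k-1}\frac{\beta_j+i}{A+i}\le\Big(\frac{a(a+4k)}d\Big)^{4k}. \tag{18}$$

Since $\nu_j\ge1/(2d)$, Minkowski's inequality yields

$$\kappa_k^4\le8d^3\sum_j\|X_j\|_{L^{4k}}^4\le8a^4(a+4k)^4.$$

**Part 3.** Clearly $D(\pi)=0$. Fix $i,j$ in different blocks and take $d>2a^2$. Put $Z=X_i+X_j$, which is then less than one almost surely. Let $X'$ be obtained from $X$ by setting coordinates $i,j$ to zero and renormalizing. Given $\beta$, the vector $X'$ is independent of $(X_i,X_j)$. When $\beta_i,\beta_j>0$, the ratio $X_i/Z$ is $\mathrm{Beta}(\beta_i,\beta_j)$ and independent of $Z$.

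Set $t=X_i-\mathbb E[X_i\mid\beta,Z]$. This variable has mean zero given $(\beta,X_{\pi_{ij}})$, and

$$\mathbb E[t^2\mid\beta,X']=\frac{\beta_i\beta_j}{(\beta_i+\beta_j)A(A+1)}\ge\frac{\beta_i\beta_j}{4a^3d^2},$$

with $0/0$ read as zero.

The point $X^\circ=X-t(e_i-e_j)$ is a function of $(\beta,X_{\pi_{ij}})$. Every point of the segment from $X^\circ$ to $X$ lies in the simplex at $\ell_1$ distance $2Z$ from $X'$. The function $g=\partial_iF-\partial_jF$ is $2b$-Lipschitz in $\ell_1$, and $|t|\le Z$. Hence

$$\|F(X)-F(X^\circ)-t\,g(X')\|\le4bZ^2,\qquad\|g(X)-g(X')\|\le4bZ .$$

Conditioning additionally on $\beta$ can only decrease the residual variance in (2). Subtracting the conditional mean is a contraction in $L^2$ that removes $F(X^\circ)$ and fixes $t\,g(X')$. Therefore

$$D(\pi_{ij})^{1/2}\ge\|t\,g(X')\|_{L^2}-4b\|Z\|_{L^4}^2\ge\frac{\gamma-4ab\|Z\|_{L^2}}{2a^{3/2}d}-4b\|Z\|_{L^4}^2 .$$

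By (18), $\|Z\|_{L^4}\le2a(a+4)/d$. The right-hand side is thus at least $\gamma/(4a^{3/2}d)$ once $d\ge C_a(1+b/\gamma)$. □
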